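# A Pigeonhole Proof of the Regret Bound for Correlated Combinatorial Bandits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gupta, Zuo, Joe-Wong, Joshi and Yağan showed that their Correlated-UCB algorithm for online resource allocation has regret $C\cdot O(\log T)+O(1)$, where $C$ is the number of competitive base arms. Their analysis uses a chain of tail bounds to show that the optimal allocation is played in most rounds. We give a short, self-contained proof that omits this step. One pigeonhole count, valid on every sample path, bounds the last round that can be charged to a non-competitive base arm. The only probabilistic estimate is the standard bound on the expected number of rounds in which a confidence interval fails. The proof recovers the original finite-time inequality with smaller additive constants.

**KEYWORDS:** combinatorial bandits, pseudo-rewards, bounded regret

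## 1 INTRODUCTION

### 1.1 Background and Motivation

In online resource allocation, a learner repeatedly gives one of $A$ budget levels to each of $K$ entities, subject to known constraints. Each of the $N=KA$ budget–entity pairs is a *base arm* with an unknown mean reward. The Corr-UCB-RA algorithm of Gupta et al. [1] uses the samples of each base arm to bound the means of the others. The main theorem of [1] states that

$$
\mathrm{Reg}_\alpha(T)\le \sum_{e\in\mathcal C}\Delta^e_{\max}\left(\frac{8\log T}{\big(g^{-1}(\Delta^e_{\min})\big)^2}+2\right)+\sum_{e\in\bar{\mathcal C}}\Delta^e_{\max}\big(4Nt_0+6N^3\big)+2N^2\Delta_{\max}. \tag{1}
$$

Here $\mathcal C$ and $\bar{\mathcal C}$ are the competitive and non-competitive base arms, and $t_0$ does not depend on $T$. All symbols are defined below.

The first sum is the usual UCB bound. The difficulty is the second sum. A non-competitive arm is ruled out by samples of the optimal allocation $S^*$, but the number of those samples depends on the algorithm's own choices. In [1] this is resolved by proving that, with high probability, $S^*$ is played in at least $2t/3$ of the first $t$ rounds.

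### 1.2 Main Contributions

**One count in place of the tail bounds.** Suppose that the confidence intervals hold at round $t$ and a non-competitive arm still causes a mistake. Then some arm of $S^*$ has only $O(\log t)$ samples. So every earlier round with valid intervals, *whether optimal or not*, played an arm with $O(\log t)$ samples. There are only $O(N\log t)$ such rounds, and this bounds $t$.

**The full theorem with better constants.** We obtain (1) with its entire second sum replaced by the single term $(Nt_0+6N^2)\max_{e\in\bar{\mathcal C}}\Delta^e_{\max}$. The only outside result used is Hoeffding's lemma.

**An explicit oracle hypothesis.** The proof in [1] uses a property of the oracle that does not follow from $\alpha$-approximation when $\alpha<1$. Our proof covers that setting. It also covers arbitrary $\alpha$-approximation oracles, with gaps measured from $\alpha\cdot\mathrm{opt}$. Section 4.3 shows that (1) can fail for such oracles if the gaps are left unchanged.

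### 1.3 Related Works

Charging mistakes to under-sampled arms goes back to Auer et al. [2]. It was adapted to combinatorial bandits by Chen et al. [3] and to resource allocation by Zuo and Joe-Wong [4]. Pseudo-rewards and non-competitive arms come from [5, 6]. The thresholds $\bar\mu_e$ below, and the idea of holding one base arm responsible for exceeding its threshold, are from [1]. Our Claims 1 and 2 are versions of these known steps, and we prove them in full.

We know of no proof of (1) other than the original, and we compare with its outline in [1, Section 4.2]. That proof bounds the tail of the number of rounds for which each arm is responsible, and the tail of the number of rounds in which an index is too low. It combines these into a tail bound for the number of sub-optimal rounds. It then bounds the probability that a non-competitive arm is responsible while an optimal arm is well sampled, and sums over $t$. These steps occupy Lemmas 4, 6 and 8–10 of the full version of [1]. Inequalities (7) and (8) below replace all of them.

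The closest short argument is that of Lattimore and Munos [7] for structured bandits. It also proves a tail bound on pull counts, deduces that the optimal arm is played linearly often, and sums the tails over time. For linear contextual bandits, Hao et al. [8] and Papini et al. [9] show that optimal actions are played linearly often on a high-probability event, and [9] solves an inequality in $t$ for the time at which regret stops. A count of under-sampled arms also bounds the stopping time of the LUCB algorithm [10].

Our argument builds on these ideas with two changes. Optimal and sub-optimal rounds enter the same count. The number of confidence failures stays in that count as a random variable, so only its mean is needed.

## 2 PROBLEM SETUP

### 2.1 Resource Allocation as a Combinatorial Bandit

A base arm $e=(i,k)$ gives budget $i$ to entity $k$. An allocation $S$ is a set of $K$ base arms, one per entity, from a known feasible family. We assume at least two allocations are feasible, since otherwise there is nothing to learn. In particular $N\ge2$.

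The reward of $e=(i,k)$ in round $t$ is $R_e(t)=f_k(i,X_{k,t})\in[0,1]$, with mean $\mu_e$. The vectors $(X_{1,t},\dots,X_{K,t})$ are i.i.d. over $t$, and their coordinates may be dependent. The learner chooses $S_t$ and then observes $R_e(t)$ for each $e\in S_t$.

For a vector $v$, write $r(S,v)=\sum_{e\in S}v_e$ and $\mathrm{opt}(v)=\max_S r(S,v)$. For $\alpha\in(0,1]$, the expected regret is

$$
\mathrm{Reg}_\alpha(T)=T\alpha\,\mathrm{opt}(\mu)-\mathbb E\sum_{t=1}^T r(S_t,\mu).
$$

### 2.2 The Offline Oracle

An oracle maps a vector $v$ to a feasible allocation $\mathcal O(v)$. We fix a benchmark $\rho\ge\alpha\,\mathrm{opt}(\mu)$ with two properties.

* **(A1)** Exactly one allocation $S^*$ has $r(S^*,\mu)\ge\rho$.
* **(A2)** If $v\ge\mu$ coordinatewise, then $r(\mathcal O(v),v)\ge\rho$.

The setting of [1] is $\rho=r(S^*,\mu)$. There (A1) is the uniqueness assumption. Property (A2) follows from the comparison $r(\mathcal O(v),v)\ge r(S^*,v)$ used in [1, Eq. (19)], which every exact oracle satisfies.

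For an arbitrary $\alpha$-approximation oracle, take $\rho=\alpha\,\mathrm{opt}(\mu)$. Then (A1) says that the $\alpha$-optimal allocation is unique, and (A2) holds because $r(\mathcal O(v),v)\ge\alpha\,\mathrm{opt}(v)\ge\rho$.

Each $S\ne S^*$ has a gap $\Delta_S=\rho-r(S,\mu)>0$, and

$$
\mathrm{Reg}_\alpha(T)\le\mathbb E\sum_{t\le T:\ S_t\ne S^*}\Delta_{S_t}. \tag{2}
$$

Let $\mathcal B$ be the set of base arms that lie in some $S\neq S^*$. For $e\in\mathcal B$, let $\Delta^e_{\min}$ and $\Delta^e_{\max}$ be the least and greatest gaps of such allocations containing $e$. Let $\Delta_{\max}$ be the greatest gap overall.

### 2.3 Pseudo-Rewards

**Definition 1 (Pseudo-Reward [1]).** For base arms $e$ and $w$, the learner knows a function $s_{e,w}:[0,1]\to[0,1]$ with $\mathbb E[R_e\mid R_w]\le s_{e,w}(R_w)$, where $s_{e,e}(x)=x$. Its mean is $\phi_{e,w}=\mathbb E[s_{e,w}(R_w)]$.

Taking expectations gives $\phi_{e,w}\ge\mu_e$ and $\phi_{e,e}=\mu_e$.

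## 3 THE CORRELATED-UCB ALGORITHM

Let $n_w(t)$ be the number of plays of base arm $w$ before round $t$. When $n_w(t)\ge1$, let $\hat\phi_{e,w}(t)$ be the average of $s_{e,w}(R_w)$ over those plays. Define

$$
\beta_w(t)=\sqrt{\frac{2\log t}{n_w(t)}},\qquad U_e(t)=\min_{w:\ n_w(t)\ge1}\Big(\hat\phi_{e,w}(t)+\beta_w(t)\Big).
$$

Corr-UCB-RA plays an arbitrary allocation in round 1 and $S_t=\mathcal O(U(t))$ in each later round. Section 4.3 covers other conventions for initialization and timing.

## 4 REGRET BOUNDS AND ANALYSIS

### 4.1 Main Results

Let $g$ be any increasing bijection of $[0,\infty)$ with the following property. One valid choice is $g(\lambda)=K\lambda$.

**Property 1 (Bounded Smoothness).** *If $|v_e-\mu_e|<\lambda$ for all $e\in S$, then $|r(S,v)-r(S,\mu)|<g(\lambda)$.*

For $e\in\mathcal B$, put $\varepsilon_e=g^{-1}(\Delta^e_{\min})$ and $\bar\mu_e=\mu_e+\varepsilon_e$.

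Call a round $t\ge2$ *clean* if $|\hat\phi_{e,w}(t)-\phi_{e,w}|\le\beta_w(t)$ for all $e,w$ with $n_w(t)\ge1$. Let $F$ be the total number of rounds that are not clean, including round 1.

**Claim 1.** $\mathbb E[F]\le2N^2$.

**Claim 2.** *If round $t$ is clean and $S_t\ne S^*$, then some $e\in S_t$ satisfies*

$$
n_w(t)\le\frac{8\log t}{(\bar\mu_e-\phi_{e,w})^2}\qquad\text{for every } w \text{ with }\phi_{e,w}<\bar\mu_e. \tag{3}
$$

*In particular, taking $w=e$,*

$$
n_e(t)\le\frac{8\log t}{\varepsilon_e^2}. \tag{4}
$$

**Definition 2 (Competitive and Non-Competitive Base Arms).** The pseudo-gap of $e\in\mathcal B$ is $\bar\Delta_e=\bar\mu_e-\min_{w\in S^*}\phi_{e,w}$. The non-competitive arms form the set $\bar{\mathcal C}=\{e\in\mathcal B:\bar\Delta_e>0\}$. The competitive arms form $\mathcal C=\mathcal B\setminus\bar{\mathcal C}$.

Let $\delta>0$ be the smallest of the numbers $\varepsilon_e$ for $e\in\mathcal B$ and $\bar\Delta_e$ for $e\in\bar{\mathcal C}$. Set

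$$
t_0=\min\Big\{\tau\ge2:\ \delta\ge4\sqrt{2K\log\tau/\tau}\Big\}.
$$

**Theorem 1 (Regret of Corr-UCB-RA).** *For every $T\ge1$,*

$$
\mathrm{Reg}_\alpha(T)\le\sum_{e\in\mathcal C}\Delta^e_{\max}\left(\frac{8\log T}{\varepsilon_e^2}+1\right)+\big(Nt_0+6N^2\big)\max_{e\in\bar{\mathcal C}}\Delta^e_{\max}+2N^2\Delta_{\max}, \tag{5}
$$

*where an empty maximum is $0$. In particular (1) holds, and the regret is bounded when $\mathcal C$ is empty.*

### 4.2 Proofs

**Proof of Claim 1.** Hoeffding's lemma [11] states that a mean-zero variable $Y$ with values in an interval of length 1 satisfies $\mathbb E\exp(\lambda Y)\le\exp(\lambda^2/8)$ for all real $\lambda$. Fix $e,w$ and apply it to $Y_u=s_{e,w}(R_w(u))-\phi_{e,w}$, which is independent of the history up to and including the choice of $S_u$. Conditioning round by round gives

$$
\mathbb E\exp\Big(\sum_{u<t:\ w\in S_u}\big(\lambda Y_u-\lambda^2/8\big)\Big)\le1 .
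$$

For $x>0$, Markov's inequality with $\lambda=\pm4x$ yields

$$
\Pr\big(n_w(t)=n,\ |\hat\phi_{e,w}(t)-\phi_{e,w}|>x\big)\le2\exp(-2nx^2).
$$

At $x=\sqrt{2\log t/n}$ the right side is $2t^{-4}$. Summing over $e$, $w$, $1\le n<t$ and $t\ge2$ gives

$$
\mathbb E[F]\le1+2N^2\sum_{t\ge2}t^{-3}\le1+N^2\le 2N^2. \qquad\square
$$

**Proof of Claim 2.** The round is clean, so $U_e(t)\ge\min_w\phi_{e,w}\ge\mu_e$ for all $e$. By (A2), $r(S_t,U(t))\ge\rho$.

If every $e\in S_t$ had $U_e(t)<\bar\mu_e$, then $0\le U_e(t)-\mu_e<\varepsilon_e\le g^{-1}(\Delta_{S_t})$ on $S_t$. Property 1 would give $r(S_t,U(t))<r(S_t,\mu)+\Delta_{S_t}=\rho$, a contradiction. Hence some $e\in S_t$ has

$$
\bar\mu_e\le U_e(t)\le\phi_{e,w}+2\beta_w(t)\qquad\text{whenever } n_w(t)\ge1.
$$

Rearranging gives (3), which is trivial when $n_w(t)=0$. $\square$

**Proof of Theorem 1.** *Charge* each clean round with $S_t\ne S^*$ to one base arm supplied by Claim 2. Each play of an arm increases its counter, so for any $m\ge0$:

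$$
\text{a base arm } w \text{ is played in at most } m+1 \text{ rounds } u \text{ with } n_w(u)\le m. \tag{6}
$$

*Competitive arms.* By (4) and (6), at most $8\log T/\varepsilon_e^2+1$ of the first $T$ rounds are charged to $e$. Each costs at most $\Delta^e_{\max}$. This gives the first term of (5).

*Non-competitive arms.* Put $c=8/\delta^2$. Suppose round $t$ is charged to $e\in\bar{\mathcal C}$, and let $w\in S^*$ minimize $\phi_{e,w}$. By (3), $n_w(t)\le c\log t$.

It follows that **every** clean round $u\le t$ plays an arm whose counter at round $u$ is at most $c\log t$:

* If $S_u=S^*$, take $w$, since $n_w(u)\le n_w(t)$.
* If $S_u\neq S^*$, take the arm charged in round $u$, by (4).

Applying (6) to each of the $N$ base arms, and adding the rounds that are not clean, gives

$$
t\le F+N(c\log t+1). \tag{7}
$$

It remains to solve for $t$. The definition of $t_0$ gives $c\log t_0\le t_0/4$, and hence $2c\le t_0$ because $\log t_0\ge\log 2>1/2$. Using $\log x\le x$ and then $2N\sqrt t\le N^2+t$,

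$$
Nc\log t=2Nc\log t_0+2Nc\log\frac{\sqrt t}{t_0}\le\frac{Nt_0}{2}+N\sqrt t\le\frac{Nt_0+N^2+t}{2}.
$$

Substituting into (7),

$$
t\le L:=Nt_0+N^2+2N+2F. \tag{8}
$$

So at most $L$ rounds are charged to all the non-competitive arms together. Claim 1 and $N\ge2$ give $\mathbb E[L]\le Nt_0+6N^2$. This gives the second term of (5).

*Remaining rounds.* Any other round in (2) is not clean and costs at most $\Delta_{\max}$. Claim 1 gives the third term of (5). $\square$

### 4.3 Discussion on the Regret Bound

**Agreement with the original definitions.** Definition 4 of [1] calls $e$ non-competitive when $\phi_{e,w}\le\bar\mu_e$ for some $w\in S^*$. It writes the pseudo-gap with a maximum over $S^*$, where we use a minimum. If the resulting $t_0$ is infinite, (1) is vacuous. If it is finite, all non-competitive arms of [1] have positive pseudo-gaps, so the two classifications agree on $\mathcal B$. Our pseudo-gaps are at least as large, so our $t_0$ is no larger. Arms outside $\mathcal B$ are never charged, and including them can only enlarge the bound. Thus (5) implies (1) with the original definitions too.

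**Initialization and timing.** The algorithm may begin with up to $N^2$ arbitrary rounds, for example to sample every base arm. Declaring these rounds not clean preserves $\mathbb E[F]\le2N^2$.

The radius may also use $\log(t-1)$ in place of $\log t$. In that case, define clean rounds with this radius and count round 2 among the initial rounds. Round $t\ge3$ then fails to be clean with probability at most $2N^2(t-1)^{-3}$, so Claim 1 holds. The smaller radius only strengthens (3).

**Why the gaps depend on the oracle.** With only an $\alpha$-approximation guarantee, (1) can fail if gaps are measured from $r(S^*,\mu)$. Take $K=1$, $A=2$, $\alpha=1/2$ and $\gamma=1/(2\sqrt T)$. Let the rewards be the constants $\mu_1=1$ and $\mu_2=1/2-\gamma$, and let $s_{e,w}\equiv\mu_e$ for $e\ne w$. The oracle returns arm 2 if $v_2\ge v_1/2$ and arm 1 otherwise. It is a $1/2$-approximation, and arm 1 is the only $1/2$-optimal allocation.

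For $2\le t\le T$ we have $U_e(t)=\mu_e+b_t$, where $b_t=\min_w\beta_w(t)\ge t^{-1/2}\ge2\gamma$. The oracle therefore returns arm 2 in all these rounds, and

$$
\mathrm{Reg}_{1/2}(T)\ge(T-1)\gamma-\tfrac12\ge\tfrac12\sqrt T-1.
$$

Measured from $r(S^*,\mu)$ with $g(\lambda)=\lambda$, however, all gaps and pseudo-gaps lie in $[1/2,1]$ and $\mathcal C$ is empty. The right side of (1) is then at most an absolute constant. So the oracle comparison used in [1] cannot simply be dropped.

**A sharper constant.** By (4), (6) and (8), a non-competitive arm $e$ is charged at most $8\log L/\varepsilon_e^2+1$ times. By Jensen's inequality, the second term of (5) may be replaced by

$$
\sum_{e\in\bar{\mathcal C}}\Delta^e_{\max}\left(\frac{8\log(Nt_0+6N^2)}{\varepsilon_e^2}+1\right).
$$

A non-competitive arm thus obeys the competitive bound with the horizon frozen at $Nt_0+6N^2$. Bounds of this form appear for other models in [7, 9].

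**Several optimal allocations.** Suppose several allocations reach $\rho$. Define the gaps and $\mathcal B$ using the remaining allocations, and set

$$
\bar\Delta_e=\bar\mu_e-\max_{S:\ r(S,\mu)\ge\rho}\ \min_{w\in S}\phi_{e,w}.
$$

Inequality (3) holds for all eligible $w$ at once. So when round $t$ is charged to a non-competitive arm, every allocation reaching $\rho$ contains an arm with $n_w(t)\le c\log t$. The count (7), and hence (5), is unchanged.

## 5 CONCLUDING REMARKS

The regret bound for Corr-UCB-RA follows from the two standard steps of a UCB analysis and the single count (7). Concentration enters only through $\mathbb E[F]$, which the logarithmic bound already requires. The bounded-regret part of the theorem therefore needs no probabilistic estimate of its own.
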